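# Closedness and Hadamard Well-Posedness in Set Optimization: Tangency Criteria on the Improvement Set

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the improvement sets $E\subseteq C\setminus\{0\}$ for which the $E$-minimal solutions of set optimization problems always coincide with the weak ones, form a closed set, and satisfy Hadamard well-posedness. Feasible sets are compact and convex. Objectives are compact-valued, cone-continuous, convexlike and strictly naturally quasiconvex. For single-valued objectives, the exact condition is that $-y$ be Bouligand tangent to $E$ at every $y\in E$. For the lower set order, the same condition is exact when $E$ is convex. For general $E$, Clarke tangency is necessary, and it is sufficient for every $E$ precisely when the ordering cone $C$ is rotund. For every other cone, we construct examples showing that no local condition on $E$ decides the question. For the upper set order, the exact condition is that $E$ be open. These results correct recent statements of Peng, Zeng, Chuong, Yun and Yang and show how far they can be extended.

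**Keywords** Set optimization · Improvement set · Hadamard well-posedness · Outer-openness · Tangent cone

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31

## 1 Introduction

In set optimization, decisions are ranked by comparing their whole sets of outcomes, usually through the lower or upper set less relation of a convex cone. Improvement sets [4, 9] allow exact and approximate optimality to be treated together. They were brought into set optimization by Dhingra and Lalitha [5] and by Mao et al. [13]. For recent existence results and further references, see Han [10].

Stability is much easier to obtain for weak minimal solutions than for minimal ones. For instance, Han [11] proved compactness and stability of approximate weak solution sets without convexity, whereas the efficient points of a compact convex set need not form a closed set [1]. The usual remedy is a strict convexity assumption that makes the two kinds of solutions coincide. For cone orders, Chen and Han [3, Lemmas 2.3 and 2.4] obtained this coincidence under a very weak form of strict quasiconvexity, with cone-convex values in the upper case.

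Hadamard well-posedness requires that solutions of perturbed problems accumulate at solutions of the limit problem. Duy [6] studied it for set optimization. Recently, Peng et al. [15] considered improvement sets and proved outer-continuity and outer-openness of the weak solution mapping. They also stated that strict natural quasiconvexity makes weak and $E$-minimal solutions coincide [15, Proposition 2.7]. From this they deduced closedness and Hadamard well-posedness for $E$-minimal solutions, for every convex improvement set [15, Corollary 4.2 and Theorem 4.7].

These three statements need a restriction on $E$, as Example 3.1 below shows. Openness of $E$ is trivially enough, but the results for cones suggest that other sets work too. This raises the following question: for exactly which improvement sets do these conclusions hold, and is the answer the same for vector problems and for the two set orders?

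We answer this question for compact convex feasible sets and compact-valued, cone-continuous, convexlike, strictly naturally quasiconvex objectives.

| Problems | Restriction on $E$ or $C$ | Necessary and sufficient condition |
|---|---|---|
| single-valued | none | $-y$ is Bouligand tangent to $E$ at each $y\in E$ |
| lower order | $E$ convex | the same condition |
| lower order | $C$ rotund | $-y$ is Clarke tangent to $E$ at each $y\in E$ |
| lower order | none | $E$ has no obstruction (Definition 4.1) |
| upper order | none | $E$ is open |

The fourth condition is not local, and this cannot be avoided. For every nonrotund cone, including $\mathbb R^m_+$ with $m\ge3$, we construct two improvement sets that agree near all their non-interior points but give opposite answers. To our knowledge, necessary and sufficient conditions of this kind have not been published before.

Sect. 2 fixes the notation and proves two lemmas. Sect. 3 treats outer-continuity and outer-openness. Sect. 4 contains the characterizations and the examples, and Sect. 5 concludes.

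## 2 Preliminaries

Let $X$, $\Lambda$ and $Y\ne\{0\}$ be real Banach spaces. Let $C\subseteq Y$ be a closed convex pointed cone with nonempty interior and dual cone $C^*$. We fix $e\in\operatorname{int}C$ such that $e+u\in C$ whenever $\|u\|\le1$. The cone is *rotund* if every segment in its boundary lies on a ray from the origin. Planar cones and Lorentz cones are rotund.

As in [15], an *improvement set* is a nonempty set $E\subseteq C\setminus\{0\}$ with $E+C=E$. For $Q\in\{C,E\}$, put
$$A\le^l_Q B\iff B\subseteq A+Q,\qquad A\le^u_Q B\iff A\subseteq B-Q.$$
The relation $\le^s_Q$ is the conjunction of these two. Replacing $Q$ by $\operatorname{int}Q$ gives $\ll^l_Q$, $\ll^u_Q$ and $\ll^s_Q$.

A *problem* $(F,M)$ consists in minimizing $F:D\rightrightarrows Y$ over a nonempty set $M\subseteq D\subseteq X$. All objectives have nonempty compact values, and all feasible sets lie in $D$. For $i\in\{l,u\}$, the $E$-$i$-minimal and weak $E$-$i$-minimal solutions are then given by [15, Lemma 2.1 and Proposition 2.2]
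$$E_i(F,M)=\{x\in M:\text{ no }z\in M\text{ satisfies }F(z)\le^i_EF(x)\},$$
$$W_i(F,M)=\{x\in M:\text{ no }z\in M\text{ satisfies }F(z)\ll^i_EF(x)\}.$$
Clearly $E_i(F,M)\subseteq W_i(F,M)$. A nonempty compact set $A$ has minimal and maximal points with respect to $C$, so $A\le^i_EA$ never holds.

We use standard nonlinear scalarizations (see [8, 12]). The function
$$\gamma(y)=\sup\{t\in\mathbb R: y-te\in E\}$$
is finite, nondecreasing with respect to $C$, and satisfies $\gamma(y+te)=\gamma(y)+t$. By the choice of $e$, it is 1-Lipschitz. Hence $\operatorname{int}E=\{\gamma>0\}$, $\operatorname{cl}E=\{\gamma\ge0\}$ and
$$(-\gamma(y))^+\le d(y,E)\le\|e\|\,(-\gamma(y))^+,\tag{2.1}$$
where $t^+=\max\{t,0\}$. For nonempty compact sets, put
$$\sigma(A,B)=\sigma_l(A,B)=\min_{b\in B}\max_{a\in A}\gamma(b-a),\qquad \sigma_u(A,B)=\sigma(-B,-A).$$
Then $A\ll^i_EB$ if and only if $\sigma_i(A,B)>0$. Also, $A\le^i_EB$ implies $\sigma_i(A,B)\ge0$, and the converse holds for closed $E$. With respect to $\le^l_C$, the function $\sigma$ is nonincreasing in $A$ and nondecreasing in $B$, and $\sigma(A-te,B)=\sigma(A,B+te)=\sigma(A,B)+t$. Define
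$$h_l(A,A')=\inf\{t\ge0: A-te\le^l_CA',\ A'-te\le^l_CA\},\qquad h_u(A,A')=h_l(-A,-A').$$
The preceding properties give
$$|\sigma_i(A,B)-\sigma_i(A',B')|\le h_i(A,A')+h_i(B,B').\tag{2.2}$$

We call $F$ *$i$-continuous* on $M$ if $h_i(F(x'),F(x))\to0$ as $D\ni x'\to x$, for each $x\in M$. This is Hausdorff $C$-continuity of $F$ for $i=l$, and of $-F$ for $i=u$. Berge continuity implies both.

The next notions are set-valued versions of convexity, of Fan's convexlikeness [7] and of Tanaka's natural quasiconvexity [16].

**Definition 2.1** Let $M$ be convex and $i\in\{l,u,s\}$. On $M$, the mapping $F$ is

(i) *$i$-convexlike* if for all $x_0,x_1\in M$ and $\alpha\in[0,1]$ there is $x\in M$ with $F(x)\le^i_C(1-\alpha)F(x_0)+\alpha F(x_1)$;

(ii) *$i$-convex* if in (i) one can always take $x=(1-\alpha)x_0+\alpha x_1$;

(iii) *strictly naturally $i$-quasiconvex* if, whenever $x$ lies strictly between distinct points $x_0,x_1\in M$, there is $\alpha\in[0,1]$ with $F(x)\ll^i_C(1-\alpha)F(x_0)+\alpha F(x_1)$.

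For $i\in\{l,u\}$, a problem is *$i$-admissible* if $M$ is compact and convex, $F$ is $i$-continuous on $M$, and (i) and (iii) hold.

The convexity assumptions of [15] are (ii) and (iii) with $i=s$. We read its Definition 2.3(ii) with distinct points, since otherwise no compact-valued mapping satisfies it.

**Definition 2.2** For $i\in\{l,u\}$, a problem $(F,M)$ is *Hadamard well-posed for the efficiency* if $E_i(F,M)\ne\emptyset$ and the following holds. Whenever $\sup_{x\in D}h_i(F_n(x),F(x))\to0$ and $M_n\to M$ in the Hausdorff distance, every sequence $x_n\in E_i(F_n,M_n)$ has a subsequence converging to a point of $E_i(F,M)$.

This is [15, Definition 4.3], expressed directly through the objectives and the feasible sets.

**Definition 2.3** The set $E$ satisfies (NB), respectively (NC), if for every $y\in E$,
$$\liminf_{t\downarrow0}\frac{d(y-ty,E)}{t}=0,\tag{NB}$$
$$\lim_{E\ni y'\to y,\ t\downarrow0}\frac{d(y'-ty,E)}{t}=0.\tag{NC}$$

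These say that $-y$ belongs to the Bouligand, respectively Clarke, tangent cone of $E$ at $y$ (see [2]). They are Nagumo's tangency condition [14] for the vector field $y\mapsto-y$. Both hold automatically at interior points, and (NC) implies (NB).

**Lemma 2.1** *Assume (NB). If $y\in E$ and $v\in\operatorname{int}C$, then $[y,v]$ meets $\operatorname{int}E$. In particular, $E\setminus\operatorname{int}E\subseteq\operatorname{bd}C$.*

*Proof* Choose $r>0$ with $v-re\in C$. By (NB) and (2.1), there is $t\in(0,1)$ with $\gamma((1-t)y)>-rt$. Then $\gamma((1-t)y+tv)>0$. For the last assertion, take $v=y$. ∎

**Lemma 2.2** *Let $(F,M)$ be $l$-admissible. For each $z\in M$ there is $z'\in M$ with $F(z')\le^l_C\overline{\operatorname{co}}\,F(z)$.*

*Proof* Put $S_0=F(z)$ and $S_{n+1}=\frac12S_n+\frac12S_n$. These sets increase, and their union is dense in $\overline{\operatorname{co}}\,F(z)$. By convexlikeness and induction, there are $z_n\in M$ with $S_n\subseteq F(z_n)+C$. Let $z'$ be a cluster point of $\{z_n\}$. By $l$-continuity, $S_n\subseteq F(z')-\varepsilon e+C$ for all $n$ and all $\varepsilon>0$. The result follows because $F(z')+C$ is closed. ∎

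## 3 Outer-Continuity and Openness for Minimal Solutions

In this section, we relate closedness to well-posedness, and we identify a stability property that needs no restriction on $E$. Part (a) of the first result is a standard argument; compare [11] and [15, Theorems 3.1 and 4.4].

**Proposition 3.1** *Let $i\in\{l,u\}$, let $M$ be compact, and let $F$ be $i$-continuous on $M$.*

*(a) If $E_i(F,M)=W_i(F,M)$, then the problem is Hadamard well-posed for the efficiency. This well-posedness in turn implies that $E_i(F,M)$ is closed.*

*(b) If $E$ is closed and $M$ is connected, then $E_i(F,M)$ is closed only when it equals $M$.*

*Proof* (a) Take $w\in C^*$ with $w(e)=1$. A minimizer of the continuous function $\min w(F(\cdot))$ for $i=l$, or $\max w(F(\cdot))$ for $i=u$, lies in $W_i(F,M)$. So this set is nonempty.

Let $F_n,M_n,x_n$ be as in Definition 2.2. Along a subsequence, $x_n\to x\in M$. Given $z\in M$, choose $z_n\in M_n$ with $z_n\to z$. Since $\sigma_i(F_n(z_n),F_n(x_n))\le0$, inequality (2.2) yields $\sigma_i(F(z),F(x))\le0$. Thus $x\in W_i(F,M)$, which proves the first claim. The second follows by taking $F_n=F$ and $M_n=M$.

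(b) The set $E_i(F,M)=\{x\in M:\max_{z\in M}\sigma_i(F(z),F(x))<0\}$ is open in $M$. If it were empty, transitivity would give a sequence with $F(x_k)\le^i_EF(x_n)$ for all $k>n$. By (2.2), a cluster point $x$ would satisfy $F(x)\le^i_EF(x)$, which is impossible. Connectedness of $M$ completes the proof. ∎

Taking $F_n=F$ in (a) shows that $E_i(F,M)=W_i(F,M)$ also gives outer-continuity of $E_i(F,M(\cdot))$ at $\lambda_0$, whenever $M(\cdot)$ is Berge continuous at $\lambda_0$ and $M(\lambda_0)=M$.

**Example 3.1** Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $E=[1,\infty)$, $M=[0,2]$ and $F(x)=\{x\}$. This mapping is affine and strictly increasing, hence strictly naturally $s$-quasiconvex. However,
$$E_i(F,M)=[0,1),\qquad W_i(F,M)=[0,1].$$
This contradicts [15, Proposition 2.7 and Corollary 4.2]. With an inactive constraint and a constant parameter sequence, it also contradicts both parts of [15, Theorem 4.7].

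Recall that $S:\Lambda\rightrightarrows X$ is *outer-open* at $\lambda_0$ if $S(\lambda_0)$ contains every open set that lies in all $S(\lambda_n)$ for some sequence $\lambda_n\to\lambda_0$ with $\lambda_n\ne\lambda_0$. Under convexity, the next theorem carries [15, Corollary 3.2] over from weak to minimal solutions for the lower order.

**Theorem 3.2** *Let $M(\cdot)$ be outer-continuous and Berge-lower semicontinuous at $\lambda_0$, with $M(\lambda_0)$ convex. Let $F$ be $l$-continuous, $l$-convex and strictly naturally $l$-quasiconvex on $M(\lambda_0)$. Then, for every improvement set $E$, the mapping $E_l(F,M(\cdot))$ is outer-open at $\lambda_0$.*

*Proof* Let $U$ be open, with $U\subseteq E_l(F,M(\lambda_n))$ for all $n$, where $\lambda_n\to\lambda_0$. Outer-continuity gives $U\subseteq M(\lambda_0)$. Lower semicontinuity and (2.2) then give $U\subseteq W_l(F,M(\lambda_0))$.

Suppose that $x\in U$, $z\in M(\lambda_0)$ and $F(z)\le^l_EF(x)$. Then $z\ne x$, and $x'=x+t(x-z)\in U$ for some $t>0$. By Definition 2.1(iii) and compactness of the values, there are $\alpha\in[0,1]$ and $\rho>0$ with
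$$F(x)+\rho e\le^l_C(1-\alpha)F(z)+\alpha F(x').$$
For $w\in C^*$ with $w(e)=1$, write $m_w=\min w(F(\cdot))$. Since $m_w(z)\le m_w(x)$, we obtain $\alpha(m_w(x')-m_w(x))\ge\rho$, and so $m_w(x')\ge m_w(x)+\rho$. The set $F(x)+C$ is closed and convex. By separation,
$$F(x')\subseteq F(x)+\rho e+C\subseteq F(z)+\operatorname{int}E.$$
This contradicts $x'\in W_l(F,M(\lambda_0))$. ∎

## 4 Closedness and Well-posedness for Minimal Solutions

For a fixed $E$ and a class of $i$-admissible problems, we examine the following statements.

- **(P1)** Every problem in the class satisfies $E_i(F,M)=W_i(F,M)$.
- **(P2)** Every problem in the class is Hadamard well-posed for the efficiency.
- **(P3)** Every problem in the class has a closed set $E_i(F,M)$.

By Proposition 3.1, (P1) implies (P2) and (P2) implies (P3).

### 4.1 Problems with the Lower Set Order Relation

We first reduce these statements to a geometric condition on $E$.

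**Definition 4.1** Let $A,B\subseteq Y$ be nonempty and compact, with $A$ convex and $B\subseteq A+E$. Put
$$P=\overline{\operatorname{co}}\,B,\qquad A_t=(1-t)A+tP\quad(0\le t\le1).$$
The pair $(A,B)$ is an *obstruction* for $E$ if there is $c>0$ such that
$$\sigma(A_t,B)\le-ct\tag{4.1}$$
for all sufficiently small $t>0$.

**Theorem 4.1** *Each of (P1)–(P3) is equivalent to*

*(a) the absence of obstructions, for the class of all $l$-admissible problems;*

*(b) the absence of obstructions with $B$ convex, for the subclass of $l$-convex problems;*

*(c) condition (NB), for the subclass of single-valued problems.*

*When the condition fails, (P3) has a counterexample on an interval whose objective is Berge continuous, $s$-convexlike and strictly naturally $s$-quasiconvex. In (b) and (c), it is also $s$-convex.*

*Proof* By (2.1), a pair $(\{a\},\{b\})$ with $y=b-a\in E$ is an obstruction exactly when (NB) fails at $y$.

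*Step 1: failure of (P1) gives an obstruction.* Let $x\in W_l(F,M)$ and $z\in M$ satisfy $F(z)\le^l_EF(x)$. Put $A=\overline{\operatorname{co}}\,F(z)$ and $B=F(x)$. These sets are compact, and $B\subseteq A+E$.

Lemma 2.2 gives $z'$ with $F(z')\le^l_CA$. Then $F(z')\le^l_EF(x)$, so $z'\ne x$. At the midpoint $m$ of $z'$ and $x$, Definition 2.1(iii) and compactness give $\alpha\in[0,1]$ and $\rho>0$ with
$$F(m)\le^l_C(1-\alpha)A+\alpha B-\rho e.$$
Applying Lemma 2.2 to $m$, we find $m'$ with $F(m')\le^l_CA_\alpha-\rho e$. For $\theta\in[0,1]$, convexlikeness applied to $z'$ and $m'$ gives $m_\theta\in M$ with
$$F(m_\theta)\le^l_CA_{\theta\alpha}-\theta\rho e.$$
Since $x$ is weakly minimal,
$$0\ge\sigma(F(m_\theta),B)\ge\sigma(A_{\theta\alpha},B)+\theta\rho.$$
As $\sigma(A,B)\ge0$, we must have $\alpha>0$. So (4.1) holds on $[0,\alpha]$ with $c=\rho/\alpha$.

If $F$ is single-valued, then $A$ and $B$ are singletons. If $F$ is $l$-convex, then $P\subseteq B+C\subseteq A+E$ and $\sigma(A_t,P)\le\sigma(A_t,B)$, so $(A,P)$ is an obstruction too.

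*Step 2: an obstruction with $B$ convex violates (P3).* For any obstruction, $P\subseteq A+C$, so $A_t\le^l_CA_{t'}$ for $t\le t'$. Hence the continuous function $t\mapsto\sigma(A_t,B)$ is nonincreasing. After decreasing $c$, we may assume that (4.1) holds on all of $[0,1]$.

Now let $B=P$, and define
$$F(t)=A_t-ct(1-t)e,\qquad t\in M=[0,1].$$
The family $A_t$ is affine in $t$, and the coefficient of $e$ is strictly convex. Therefore $F$ is $s$-convex, with the strict relation $\ll^s_C$ between distinct points. It is single-valued if $A$ and $B$ are singletons.

We have $F(0)\le^l_EF(1)$, while $\sigma(F(t),F(1))\le0$ for all $t$. So $1\in W_l(F,M)\setminus E_l(F,M)$. For $0<t<1$ we have $F(t)\ll^l_CF(1)$. Such a $t$ is minimal, since $F(z)\le^l_EF(t)$ would imply $F(z)\ll^l_EF(1)$. Thus $E_l(F,M)$ is not closed.

*Step 3: a general obstruction violates (P3).* Again let (4.1) hold on $[0,1]$. On $M=[0,2]$, put $\rho(t)=ct(2-t)/2$ and
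$$F_0(t)=\begin{cases}A_t-\rho(t)e,&0\le t\le1,\\ (2-t)P+(t-1)B-\rho(t)e,&1\le t\le2.\end{cases}$$
Choose $R$ with $F_0(t)\subseteq Re-C$ for all $t$, and let $F(t)=F_0(t)\cup\{(R+t^2)e\}$. Then $F$ is Berge continuous, and
$$F(t)+C=F_0(t)+C,\qquad F(t)-C=(R+t^2)e-C.$$
As in Step 2, $F$ is strictly $s$-convex on $[0,1]$. On $[1,2]$, the sets $(2-t)P+(t-1)B$ decrease from $P$ to $B$, and $\rho$ decreases strictly. Hence
$$F(t)\ll^s_CF(t')\qquad(1\le t<t'\le2).\tag{4.2}$$
In particular, $F(\min\{t,1\})\le^s_CF(t)$, so $F$ is $s$-convexlike.

To check Definition 2.1(iii), let $t_0<t<t_1$. If $t_1\le1$, use strict convexity. If $t\ge1$, use (4.2) and $\alpha=1$. If $t<1<t_1$, use strict convexity on $[t_0,1]$ and then $F(1)\le^s_CF(t_1)$.

Finally, $F(0)\le^l_EF(2)$. The number $\sigma(F(t),F(2))=\sigma(F_0(t),B)$ is at most $-ct+\rho(t)\le0$ on $[0,1]$, and at most $-c+\rho(t)<0$ on $[1,2]$. So $2$ is weakly minimal but not minimal. By (4.2) and the argument of Step 2, every point of $[1,2)$ is minimal. ∎

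In two important cases, the absence of obstructions can be checked pointwise.

**Theorem 4.2** *Consider the class of all $l$-admissible problems.*

*(a) For every $C$ and $E$, (P3) implies (NC).*

*(b) If $C$ is rotund, each of (P1)–(P3) is equivalent to (NC).*

*(c) If $E$ is convex, each of (P1)–(P3) is equivalent to (NB). In this case, (NB) says that every closed hyperplane supporting $E$ at a point of $E$ passes through the origin. The same criterion holds for the $l$-convex subclass.*

*Proof* (a) Suppose that (NC) fails at $y\in E$. By (2.1), there are $\varepsilon>0$, $y_n\in E$ and $t_n\downarrow0$ such that
$$y_n\to y,\qquad\gamma(y_n-t_ny)\le-\varepsilon t_n.$$
In particular, $\gamma(y)=0$. We convert this failure at the scales $t_n$ into a failure at every small scale.

Let $r_n$ maximize $r\mapsto\gamma(y_n-ry)+\varepsilon r/2$ on $[0,t_n]$. This function is nonnegative at $0$ and negative at $t_n$, so $\tau_n=t_n-r_n>0$. Put
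$$q_n=y_n-r_ny-\gamma(y_n-r_ny)e.$$
Then $q_n\to y$, $\gamma(q_n)=0$, and
$$\gamma(q_n-ty)\le-\varepsilon t/2\qquad(0\le t\le\tau_n).$$
Pass to a subsequence along which $\tau_n$ decreases strictly, and set $b_n=q_n+\frac\varepsilon4\tau_{n+1}e\in E$. After discarding finitely many terms, $\|b_n-y\|\le\varepsilon/8$ for all $n$.

Take $A=\{0\}$ and $B=\{y\}\cup\{b_n:n\in\mathbb N\}$. Then $B$ is a compact subset of $E$, and $\|p-y\|\le\varepsilon/8$ for $p\in P$. For $t\in[\tau_{n+1},\tau_n]$ and $p\in P$,
$$\gamma(b_n-tp)\le-\frac{\varepsilon t}2+\frac{\varepsilon t}4+\frac{\varepsilon t}8=-\frac{\varepsilon t}8.$$
Thus $(A,B)$ is an obstruction, and (P3) fails by Theorem 4.1.

For (b) and (c), necessity now follows from (a) and Theorem 4.1(c). To prove sufficiency, suppose that $(A,B)$ is an obstruction. Choose $t_n\downarrow0$ and $b_n\in B$ with
$$\gamma(b_n-u)\le-ct_n\qquad\text{for all }u\in A_{t_n}.\tag{4.3}$$
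Write $b_n=a_n+y_n$ with $a_n\in A$ and $y_n\in E$. Along a subsequence, $b_n\to b\in B$, $a_n\to a'\in A$ and $y_n\to v=b-a'\in\operatorname{cl}E$. Write also $b=a+y$ with $a\in A$ and $y\in E$. Passing to the limit in (4.3) shows that the convex set $b-A$ misses $\operatorname{int}E$. Hence
$$[y,v]\cap\operatorname{int}E=\emptyset.\tag{4.4}$$
Fix $\mu\ge0$. For large $n$, the point $u_n=(1-t_n-\mu t_n)a_n+\mu t_na+t_nb$ belongs to $A_{t_n}$, and
$$b_n-u_n=y_n+t_n\big(\mu(a_n-a)-(b-a_n)\big).$$
Since $a_n-a\to y-v$ and $b-a_n\to v$, inequality (4.3) gives
$$\gamma\big(y_n+t_n(\mu(y-v)-v)\big)\le-ct_n+o(t_n).\tag{4.5}$$

(b) Assume (NC). By (4.4) and Lemma 2.1, $[y,v]\subseteq\operatorname{bd}C$. Rotundity gives $v=ry$ for some $r\ge0$. If $r<1$, take $\mu=r/(1-r)$. The left side of (4.5) is then $\gamma(y_n)\ge0$, a contradiction. If $r\ge1$, then $v\in y+C\subseteq E$, and (4.5) with $\mu=0$ contradicts (NC) at $v$.

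(c) Assume (NB), and choose $\tau\in(0,1)$ with $q=(1-\tau)y+\frac c2\tau e\in E$. Take $\mu=(1-\tau)/\tau$. For large $n$, convexity shows that $E$ contains
$$y_n+\frac{t_n}\tau(q-y_n)=y_n+t_n\Big(\mu(y-v)-v+\frac c2e\Big)+o(t_n).$$
So the left side of (4.5) is at least $-ct_n/2+o(t_n)$, again a contradiction.

It remains to interpret (NB). For convex $E$, the vector $-y$ is tangent at $y$ if and only if $w(-y)\ge0$ for every $w\in Y^*$ with $w(y)=\inf_Ew$. Every such $w$ lies in $C^*$, so this inequality means $w(y)=0$. ∎

**Remark 4.1** The passage from $y_n$ to $q_n$ in (a) uses the idea behind the comparison of Clarke cones with nearby Bouligand cones [2, 17]. Part (c) identifies exactly the convex improvement sets for which [15, Corollary 4.2] is valid with $i=l$. That corollary allows closed, noncompact $M$. This causes no difficulty, because one can take $z'=z$ in Lemma 2.2 when $F$ is $l$-convex, and $W_l(F,M)$ is closed by (2.2).

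**Example 4.1** Let $C=\mathbb R^2_+$.

(i) For $p\ge1$, the convex improvement set
$$E=\big\{u:u_1>0,\ u_2>((1-u_1)^+)^p\big\}\cup\big([1,\infty)\times\{0\}\big)$$
is not open and is bounded away from $0$. Condition (NB) is in question only at $(1,0)$, where it holds exactly when $p>1$. So (P1)–(P3) hold for the lower order if $p>1$ and fail if $p=1$.

(ii) Put $q_k=(1-1/k,1/k^2)$ and
$$E=\big((1,0)+C\big)\cup\bigcup_{k\ge2}(q_k+\operatorname{int}C).$$
Its non-interior points form $[1,\infty)\times\{0\}$. Condition (NB) holds, as one sees at $(1,0)$ by taking $t=1/k$. But $q_k\in\operatorname{cl}E$, $q_k\to(1,0)$, and $d(q_k-t(1,0),E)=t$ for small $t$ depending on $k$. So (NC) fails. All single-valued admissible problems are therefore Hadamard well-posed for the efficiency, while some $l$-admissible problem is not.

The next theorem shows that the rotundity assumption in Theorem 4.2(b) is sharp.

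**Theorem 4.3** *Suppose that $C$ is not rotund. Then there are improvement sets $E'\subseteq E''$ with the following properties.*

*(i) They have the same non-interior points, coincide on a neighbourhood of each such point, and satisfy (NC).*

*(ii) For $E'$, statements (P1)–(P3) hold for all $l$-admissible problems.*

*(iii) For $E''$, they fail even for $s$-convex $l$-admissible problems.*

*Consequently, (NC) characterizes (P1)–(P3) for $l$-admissible problems and all improvement sets if and only if $C$ is rotund.*

*Proof* Take a segment in $\operatorname{bd}C$ with linearly independent endpoints, and let $L$ be its span. A functional $w\in C^*$ supporting $C$ at the midpoint vanishes on $L$. Normalize it by $w(e)=1$. Let $y,v$ generate the two extreme rays of $C\cap L$, so that $\alpha y+\beta v\in C$ exactly when $\alpha,\beta\ge0$.

Since $\pm(y-v)\notin C$, there are $f_1,f_2\in C^*$ with $f_1(v)<f_1(y)$ and $f_2(y)<f_2(v)$. For small $\delta>0$, a positive multiple $f$ of $f_1+\delta f_2$ satisfies
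$$f(y)=1,\qquad\kappa:=1-f(v)\in(0,1].$$
Define
$$G=\big\{u\in C:w(u)\ge((1-f(u))^+)^2\big\},$$
$$E'=\operatorname{int}G\cup(y+C),\qquad E''=E'\cup(v+\operatorname{int}C).$$
The set $G$ is closed and convex, with $G+C=G$, $y+C\subseteq G$ and $0\notin G$. Hence $E'$ and $E''$ are improvement sets, $E'$ is convex, and $\operatorname{cl}E'=G$.

For $u\in y+C$ and $t\in(0,1)$, we have $(1-t)u+t^2e\in G$. Thus $E'$ satisfies (NB). Theorem 4.2 gives (ii) and shows that $E'$ satisfies (NC).

The non-interior points of both sets lie in $y+C$. Let $u\in y+C$. If $f(u)>1$, then $G$ and $C$ coincide near $u$, so $v+\operatorname{int}C$ adds no point to $E'$ near $u$. If $f(u)=1$, then $f_2(u-y)=0$. In that case $f_2(u)<f_2(v)$, so $u$ lies outside the closed set $v+C$. In both cases $E'$ and $E''$ coincide near $u$, which proves (i).

For (iii), we exhibit an obstruction for $E''$ with convex $B$. Put
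$$A=-[y,v],\qquad B=\operatorname{co}\{r(v-y)+r^3e:0\le r\le1\}.$$
Each $p\in B$ has the form $r(v-y)+\eta e$ with $r\in[0,1]$, where either $r=\eta=0$ or $\eta>0$. In the first case, $p+y\in E''$. In the second, $p+(1-r)v+ry=v+\eta e\in E''$. Hence $B\subseteq A+E''$.

Fix $t\in(0,1)$ and take $b=\sqrt t\,(v-y)+t^{3/2}e\in B$. Every point of $b-A_t$ has the form $u+(t^{3/2}-t\eta)e$, where
$$u=(\sqrt t-tr)(v-y)+(1-t)k,\qquad k\in[y,v],\quad r\in[0,1],\quad\eta\ge0.$$
Here $w(u)=0$ and $f(u)\le1-\kappa\sqrt t$. Suppose that $u+\xi e\in\operatorname{cl}E''=G\cup(v+C)$. Applying $w$ gives $\xi\ge0$.

If $u+\xi e\in G$, then $\xi\ge((\kappa\sqrt t-\xi f(e))^+)^2$. Therefore
$$\xi\ge\min\Big\{\frac{\kappa^2t}4,\ \frac{\kappa\sqrt t}{2f(e)}\Big\}.$$
If $u+\xi e\in v+C$, write $u-v=\alpha y+\beta v$ and note that $\alpha+\beta=-t$. The function $d(\alpha y+\beta v,C)$ has a positive minimum $c_0$ on the compact set $\{|\alpha|+|\beta|=1,\ \alpha+\beta\le0\}$. By homogeneity, $\xi\|e\|\ge c_0t$.

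In both cases $\xi\ge c_1t$, with $c_1>0$ independent of $t$ and $u$. For the scalarization associated with $E''$, we conclude that
$$\sigma(A_t,B)\le-c_1t+t^{3/2}.$$
So $(A,B)$ is an obstruction, and Theorem 4.1(b) gives (iii). The last assertion follows from (i), (iii) and Theorem 4.2(b). ∎

If convexlikeness is omitted, as it is in [15, Proposition 2.7], only two extreme kinds of improvement sets remain.

**Proposition 4.4** *The equality $E_l(F,M)=W_l(F,M)$ holds for every strictly naturally $l$-quasiconvex $F$ on every convex $M$ if and only if $E$ is open or $\operatorname{int}C\subseteq E$. The same is true with $s$-quasiconvexity.*

*Proof* The case of open $E$ is trivial. Let $\operatorname{int}C\subseteq E$ and $F(z)\le^l_EF(x)$. At the midpoint $m$ of $z$ and $x$, for some $\alpha$,
$$F(m)\ll^l_C(1-\alpha)F(z)+\alpha F(x)\le^l_CF(x).$$
Hence $x\notin W_l(F,M)$.

If neither condition holds, choose $y\in E\setminus\operatorname{int}E$ and $r,R>0$ with $re\notin E$ and $Re\in E$. On $[0,1]$, let $F(t)=\{tRe-y,\ (t-1)re\}$. This mapping increases strictly for $\ll^s_C$, so it is strictly naturally $s$-quasiconvex. We have $F(1)\subseteq F(0)+E$, but the point $0\in F(1)$ lies in no set $F(t)+\operatorname{int}E$. Thus $1$ is weakly minimal and not minimal. ∎

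### 4.2 Problems with the Upper Set Order Relation

For the upper order, neither tangency condition is sufficient.

**Theorem 4.5** *For the class of all $u$-admissible problems, each of (P1)–(P3) holds if and only if $E$ is open. If $E$ is not open, (P3) fails for a Berge continuous, $s$-convex and strictly naturally $s$-quasiconvex objective on an interval, with at most three points in each value.*

*Proof* Openness gives (P1) at once. If (NB) fails, Theorem 4.1(c) supplies a counterexample, because the two orders agree on singletons. By Lemma 2.1, it remains to treat the case where some $y\in E$ lies in $\operatorname{bd}C$.

Choose $w\in C^*$ with $w(y)=0$ and $w(e)=1$. For large $k$, the vector $g_0=e-ky$ lies outside $C\cup(-C)$, and $w(g_0)=1$. On $M=[-1,2]$, the function
$$\psi(t)=t^2+\tfrac14(t^3-t)$$
is strictly convex and 7-Lipschitz. Moreover, $\psi(|z|)\le\psi(z)$ on $M$, with equality only if $z\ge0$ or $z=-1$.

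Let $g=Ng_0$, and for $x,z\in M$ put
$$V(r)=\tfrac12(x-z)y+(\psi(x)-\psi(z))e+rg.$$
The first two terms are bounded, and $\pm g_0$ have positive distance from $C$. So we can fix $N>7$ such that $V(r)\in C$ implies $|r|<1/2$, for all $x,z\in M$. Define
$$F(t)=\Big\{\tfrac t2y+\psi(t)e+tg,\quad\tfrac t2y+\psi(t)e-tg,\quad(\psi(t)-R)e\Big\},$$
where $R$ is so large that the third point is below the other two for all $t\in M$. Each of the three branches is an affine function plus $\psi(t)e$, and $F(t)+C=(\psi(t)-R)e+C$. Hence $F$ is $s$-convex, with the strict relation between distinct points. The third point has no effect on upper comparisons.

Let $x\in[1/2,2]$ and $z\in M$ satisfy $F(z)\le^u_EF(x)$. Since $x+|z|\ge1/2$, the point of $F(z)$ with term $\pm|z|g$ can only be covered by the point of $F(x)$ with term $\pm xg$ of the same sign. Thus $V(\delta),V(-\delta)\in E$, where $\delta=\big|x-|z|\big|$. Applying $w$ to $V(-\delta)$ gives
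$$N\delta\le\psi(x)-\psi(z)\le7\delta+\psi(|z|)-\psi(z).$$
It follows that $\delta=0$, and that either $z=x$ or $(z,x)=(-1,1)$. The first case is impossible, since it gives $V(0)=0\notin E$. In the second case $V(0)=y\in E$, and the comparison does hold. Consequently,
$$E_u(F,M)\cap[1/2,2]=[1/2,2]\setminus\{1\},$$
so $E_u(F,M)$ is not closed. ∎

**Remark 4.2** The construction needs only $E\cap\operatorname{bd}C\ne\emptyset$, which holds for the improvement sets in all three examples of [15]. Take $M(\lambda)=[-1+\min\{|\lambda|,1\},2]$. Then $(1/2,2)\subseteq E_u(F,M(\lambda))$ for $\lambda\ne0$, whereas $1\notin E_u(F,M(0))$. So Theorem 3.2 also fails for the upper order.

For convex $E$, this difference between the orders comes entirely from nonconvex values.

**Proposition 4.6** *Let $E$ be convex. For the class of $u$-admissible problems in which every set $F(x)-C$ is convex, each of (P1)–(P3) is equivalent to (NB).*

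*Proof* Necessity follows from Theorem 4.1(c). Assume (NB), and let $A=F(z)\le^u_EF(x)=B$. At the midpoint $m$ of $z$ and $x$, we have $F(m)\le^u_C(1-\alpha)A+\alpha B-\rho e$ for some $\alpha\in[0,1]$ and $\rho>0$. If $\alpha=0$, then $x\notin W_u(F,M)$. Otherwise put $r=\rho/\alpha$. For $t\in(0,\alpha]$, convexlikeness and convexity of $A-C$ give $m_t\in M$ with
$$F(m_t)\le^u_C(1-t)A+tB-rte.$$
The set $Q=B-\operatorname{int}E$ is open and convex, and $A\subseteq\operatorname{cl}Q$. Hence the sets
$$U_t=\{a\in A:(1-t)a+tB-rte\subseteq Q\}$$
are open in $A$ and increase as $t$ decreases.

Given $a=b-y\in A$ with $b\in B$ and $y\in E$, condition (NB) gives $t\in(0,\alpha)$ with $(1-t)y+rte\in\operatorname{int}E$. Since $(1-t)b+tB\subseteq B-C$, we get $a\in U_t$. By compactness, $U_t=A$ for some $t$. Then $F(m_t)\ll^u_EF(x)$, so $x\notin W_u(F,M)$. ∎

## 5 Conclusions

For admissible problems, we characterized the improvement sets that guarantee coincidence of weak and minimal solutions, closedness, and Hadamard well-posedness for the efficiency. Bouligand tangency is exact for vector problems, and for the lower order when $E$ is convex. Clarke tangency is exact for the lower order over rotund cones, while over every other cone the answer is not local. For the upper order, $E$ must be open.

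Two matters are not settled here. First, for $l$-convex objectives and nonconvex $E$, our only exact criterion is Theorem 4.1(b), since the proof that (NC) is necessary uses a convexlike objective. Second, the proof of the Levitin–Polyak result [15, Theorem 4.3] invokes [15, Corollary 4.2] for closed $E$, where Proposition 3.1(b) shows that it fails unless every feasible point is minimal. We make no claim about the statement of that theorem.
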